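\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bLam}{\mathbf{\Lambda}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}

\title{Separate Training Directions in Parameter Space\\ to Decompose Generalization Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Yu, Lu and Chen on modified natural gradient descent in the neural tangent kernel regime. Their theorem splits the generalization error of the learned function into a training term and a distribution discrepancy term, and it rests on an analytical solution of the training dynamics. We obtain both results, under the original assumptions, from one expression of the training loss as a sum of squares in separate variables. Differentiating it gives a scalar differential equation, and evaluating it at the limit gives the training term. The discrepancy term is the expansion of a single square. We also derive an exact form of their criterion for cutting directions, and show by an example that the term it neglects can reverse its conclusion.
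\end{abstract}

\section{Introduction}
A wide neural network can fit its training set exactly, but fitting every component of the data need not help on new samples. Yu, Lu and Chen \cite{yu2023} study this through Modified natural gradient descent (Modified NGD), which sets selected eigenvalues of the inverse Fisher information matrix to zero. They find the learned function in closed form (their Theorem 1). From it they derive their main result, an exact decomposition of the generalization error (their Theorem 2).

Their argument runs in function space. It solves a matrix differential equation for the training predictions, inserts the solution into a second equation for a test prediction, and integrates. It then expands the risk into three terms, splits each term in two, and simplifies and recombines the resulting matrix products.

We work in parameter space, in the eigenbasis of the Fisher matrix. There the loss separates, and each coordinate either stays fixed or moves to its own minimizer at a common rate. Each theorem then takes a few lines, and the only tool is the singular value decomposition (SVD). No result of \cite{yu2023} is used.

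\section{Related Work}
Jacot et al.\ \cite{jacot2018} introduced the neural tangent kernel (NTK), and Lee et al.\ \cite{lee2019} showed that wide networks trained by gradient descent follow their linearization. Natural gradient descent (NGD), due to Amari \cite{amari1998}, was analyzed in this regime in \cite{zhang2019,rudner2019,karakida2020}. Karakida and Osawa \cite{karakida2020} obtain a straight parameter trajectory by substituting the function space solution back into the update rule. They assume that the dynamics is isotropic on the training set, which fails when some directions are cut and others are kept.

The ideas in our proof are classical in least squares. Decoupling gradient descent in the eigenbasis of the input covariance appears in LeCun et al.\ \cite{lecun1991}. The closest argument to ours is that of Advani and Saxe \cite[Sections 2.1 and 2.6]{advani2017}, who use this basis to compute both the trajectory and the training error of ordinary gradient flow. The limit of Modified NGD is a truncated SVD solution \cite{hansen1987}, with an arbitrary set of retained components, and flows with modified singular values were studied by Gay \cite{gay1977}. Writing a risk as the empirical risk plus a generalization gap is also standard.

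In this paper, we show that these elementary ideas suffice for the theorems of \cite{yu2023}. The statements are due to those authors, and their proof is the only earlier one known to us.

\section{Preliminaries}
\subsection{Problem Setup}
Let $f_\theta$ be a scalar-valued network with parameter $\theta\in\mathbb{R}^P$ and initial parameter $\theta_0$. Fix a training set $(\mathcal{X},\mathcal{Y})=((x_k)_{k=1}^N,(y_k)_{k=1}^N)$. The loss and the initial residuals are
\[
\cL=\tfrac12\|f_\theta(\mathcal{X})-\mathcal{Y}\|_2^2,\qquad
\alpha(x,y)=f_{\theta_0}(x)-y,\qquad
\bal=f_{\theta_0}(\mathcal{X})-\mathcal{Y}.
\]
We write $\bJ(x)=\nabla_\theta f_{\theta_0}(x)$ as a row vector, and $\bJ$ for the $N\times P$ matrix with rows $\bJ(x_k)$.

\begin{defn}
Let $\E$ be the expectation over a test pair $(x,y)\sim p_{data}$, and let $\hE$ be the average over the $N$ training pairs. The generalization error, or expected risk, of $f$ is $\cR(f)=\E[(f(x)-y)^2]$.
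\end{defn}

We take $\alpha(x,y)$ and $\bJ(x)$ to have finite second moments, which is needed for the terms of Theorem \ref{thm:risk} to be defined. The training set need not be drawn from $p_{data}$.

\subsection{Modified Natural Gradient Descent}
For a predictive density $\tilde p(y\,|\,f_\theta(x))$, the Fisher matrix on the training inputs is
\[
\bF=\frac1N\sum_{k=1}^N \E_{y\sim\tilde p(\cdot|f_\theta(x_k))}
\left[\nabla_\theta\log\tilde p(y\,|\,f_\theta(x_k))\,\nabla_\theta\log\tilde p(y\,|\,f_\theta(x_k))^\top\right].
\]
NGD multiplies the gradient by the pseudoinverse $\bF^\dagger$. A modification $\varphi$ replaces some eigenvalues of $\bF^\dagger$ by zero and keeps the others, giving a matrix $\bF_\varphi^\dagger$. Modified NGD with learning rate $\eta>0$ is the flow
\begin{equation}\label{eq:flow}
\partial_t\theta_t=-\eta\,\bF_\varphi^\dagger\,\nabla_\theta\cL .
\end{equation}

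\section{Main Results}
\subsection{Analytical solution of Modified NGD}
We keep the three assumptions of \cite{yu2023}.

\begin{assum}\label{as:gauss}
The predictive density $\tilde p(y\,|\,f(x))$ is Gaussian with mean $f(x)$ and variance $\sigma_0^2$.
\end{assum}

\begin{assum}\label{as:lin}
The network is in the infinite width regime, in the sense that
\begin{equation}\label{eq:lin}
f_\theta(x)=f_{\theta_0}(x)+\bJ(x)(\theta-\theta_0).
\end{equation}
\end{assum}

\begin{assum}\label{as:pd}
The NTK matrix $\bJ\bJ^\top$ is positive definite.
\end{assum}

Equation \eqref{eq:lin}, with $P$ finite, is how infinite width enters \cite{yu2023}: it is adopted there as an exact identity before the theorems are stated. Both papers therefore concern the linearized network.

The score in the definition of $\bF$ is $\sigma_0^{-2}(y-f_\theta(x_k))\bJ(x_k)^\top$, so $\bF=\bJ^\top\bJ/(N\sigma_0^2)$. Take an SVD
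\[
\bJ=\bU\begin{pmatrix}\bLam&\mathbf{0}\end{pmatrix}\bV^\top,\qquad
\bLam=\operatorname{diag}(\lambda_1,\dots,\lambda_N),\quad\lambda_i>0,
\]
with $\bU$ and $\bV$ orthogonal. Let $S\subseteq[N]=\{1,\dots,N\}$ be the set of indices kept by $\varphi$; any subset is allowed. Let $\bLam_\varphi^{-2}$ be diagonal, with entry $\lambda_i^{-2}$ for $i\in S$ and $0$ otherwise. By definition,
\begin{equation}\label{eq:fisher}
\bV^\top\bF_\varphi^\dagger\bV=N\sigma_0^2\begin{pmatrix}\bLam_\varphi^{-2}&\mathbf{0}\\ \mathbf{0}&\mathbf{0}\end{pmatrix}.
\end{equation}
Put $\kappa=\eta N\sigma_0^2$ and $a=\bU^\top\bal$. Both theorems of \cite{yu2023} contain the vector
\begin{equation}\label{eq:wstar}
w^\star=\begin{pmatrix}\bLam\bLam_\varphi^{-2}\\ \mathbf{0}\end{pmatrix}\bU^\top\bal\in\mathbb{R}^P,
\qquad\text{that is,}\qquad
w_i^\star=\begin{cases}a_i/\lambda_i,&i\in S,\\ 0,&i\notin S.\end{cases}
\end{equation}
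(Their Theorem 1 writes $\bLam\bLam_\varphi^{-2}$ as $\bLam^{-1}(\bI_\varphi\oplus\mathbf{0})$.)

\begin{thm}[{\cite[Theorem 1]{yu2023}}]\label{thm:solution}
Under Assumptions \ref{as:gauss}--\ref{as:pd}, for every $t\ge0$ and every input $x$, Modified NGD gives
\[
f_{\theta_t}(x)=f_{\theta_0}(x)-(1-e^{-\kappa t})\,\bJ(x)\bV w^\star .
\]
\end{thm}

\begin{proof}
Use the orthonormal coordinates $w$ defined by $\theta=\theta_0-\bV w$. The training residual is $\bal-\bJ\bV w=\bU\,(a_i-\lambda_iw_i)_{i\le N}$, so
\begin{equation}\label{eq:loss}
\cL=\frac12\sum_{i=1}^N(a_i-\lambda_iw_i)^2 .
\end{equation}
The flow \eqref{eq:flow} becomes $\dot w=-\eta\,\bV^\top\bF_\varphi^\dagger\bV\,\nabla_w\cL$. By \eqref{eq:fisher}, the coordinates outside $S$ do not move, while for $i\in S$,
\[
\dot w_i=-\frac{\kappa}{\lambda_i^2}\,\frac{\partial\cL}{\partial w_i}=\kappa\,(w_i^\star-w_i).
\]
Since $w(0)=0$, we get $w(t)=(1-e^{-\kappa t})w^\star$. Substitute this into \eqref{eq:lin}.
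\end{proof}

As $\kappa>0$, convergence follows at once.

\begin{coro}\label{cor:limit}
As $t\to\infty$, we have $w(t)\to w^\star$ and $f_{\theta_t}(x)\to f_{\theta_\infty}(x)=f_{\theta_0}(x)-\bJ(x)\bV w^\star$.
\end{coro}

\subsection{Generalization error decomposition}
The discrepancy between the true data and the training set is measured in \cite{yu2023} by a scalar $\bB$, a row vector $\bL$ and a symmetric matrix $\bQ$. Each is a true moment minus the corresponding training moment:
\begin{equation}\label{eq:BLQ}
\begin{aligned}
\bB&=\E[\alpha(x,y)^2]-\tfrac1N\bal^\top\bal
 &&=(\E-\hE)[\alpha(x,y)^2],\\
\bL&=\left(\E[\alpha(x,y)\bJ(x)]-\tfrac1N\bal^\top\bJ\right)\bV
 &&=(\E-\hE)[\alpha(x,y)\bJ(x)\bV],\\
\bQ&=\bV^\top\left(\E[\bJ(x)^\top\bJ(x)]-\tfrac1N\bJ^\top\bJ\right)\bV
 &&=(\E-\hE)[\bV^\top\bJ(x)^\top\bJ(x)\bV].
\end{aligned}
\end{equation}

\begin{thm}[{\cite[Theorem 2]{yu2023}}]\label{thm:risk}
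Under Assumptions \ref{as:gauss}--\ref{as:pd}, we have $\cR(f_{\theta_\infty})=\cR_1+\cR_2$, where
\[
\cR_1=\frac1N\,\bal^\top\bU\left(\bI_N-\bLam^2\bLam_\varphi^{-2}\right)\bU^\top\bal,
\qquad
\cR_2=\bB-2\bL w^\star+{w^\star}^\top\bQ w^\star .
\]
\end{thm}

\begin{proof}
By Corollary \ref{cor:limit}, the final residual is $r=\alpha(x,y)-\bJ(x)\bV w^\star$. At $w=w^\star$, the $i$-th square in \eqref{eq:loss} is $0$ for $i\in S$ and $a_i^2$ otherwise. Since $\bI_N-\bLam^2\bLam_\varphi^{-2}$ is the diagonal indicator matrix of $[N]\setminus S$,
\[
\hE[r^2]=\frac2N\,\cL=\frac1N\sum_{i\in[N]\setminus S}a_i^2=\cR_1 .
\]
Expanding $r^2$ and using \eqref{eq:BLQ} gives $(\E-\hE)[r^2]=\cR_2$. The sum of the two is $\E[r^2]=\cR(f_{\theta_\infty})$.
\end{proof}

This completes the proof of the main theorem. The rest of the paper gives consequences and a comparison.

\begin{remark}
Using $w(t)=(1-e^{-\kappa t})w^\star$ in place of $w^\star$, the same proof gives the risk at every time:
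\[
\cR(f_{\theta_t})=\cR_1+\frac{e^{-2\kappa t}}{N}\sum_{i\in S}a_i^2+\bB-2\bL w(t)+w(t)^\top\bQ w(t).
\]
\end{remark}

Corollary 2 of \cite{yu2023} chooses the directions to cut after replacing $\bQ$ by its diagonal, with no bound on the error. We give the exact version. Write $\cR(S)$ for the limiting risk when the kept set is $S$, so that $\cR([N])$ is the risk of ordinary NGD. Let $l_i$ and $Q_{ij}$ be the entries of $\bL$ and $\bQ$. For $i\le N$, put
\[
z_i=\frac{a_i}{\lambda_i},\qquad d_i=Q_{ii}z_i^2-2l_iz_i-\frac{a_i^2}{N}.
\]
A direction with $a_i=0$ has no effect on the learned function. For $a_i\neq0$, division by $a_i^2$ shows that $d_i>0$ is the cutting criterion of \cite{yu2023}:
\begin{equation}\label{eq:criterion}
\frac{Q_{ii}}{\lambda_i^2}-\frac{2l_i}{a_i\lambda_i}-\frac1N>0 .
\end{equation}

\begin{coro}\label{cor:criterion}
For every $S\subseteq[N]$,
\begin{equation}\label{eq:exact}
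\cR(S)=\cR(\emptyset)+\sum_{i\in S}d_i+\sum_{\substack{i,j\in S\\ i\ne j}}Q_{ij}z_iz_j .
\end{equation}
If $Q_{ij}=0$ for all distinct $i,j\le N$, then cutting exactly the directions with $d_i>0$ minimizes the risk over all $S$. In that case it strictly improves on NGD whenever some direction is cut.
\end{coro}

\begin{proof}
In coordinates, Theorem \ref{thm:risk} reads
\[
\cR(S)=\frac{\|a\|_2^2}{N}+\bB-\sum_{i\in S}\left(\frac{a_i^2}{N}+2l_iz_i\right)+\sum_{i,j\in S}Q_{ij}z_iz_j .
\]
Separating the terms with $i=j$ gives \eqref{eq:exact}. If the other terms of the double sum vanish, removing $i$ from $S$ changes the risk by exactly $-d_i$.
\end{proof}

\begin{remark}\label{rem:single}
By \eqref{eq:exact}, $d_i=\cR(\{i\})-\cR(\emptyset)$ for every $\bQ$. Criterion \eqref{eq:criterion} thus says that training along direction $i$ alone is worse than not training at all.
\end{remark}

\section{A Synthetic Example}
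This section shows that the last sum in \eqref{eq:exact} cannot be dropped merely because the sample is large and i.i.d. The dimension in the example grows with $N$, as Assumption \ref{as:pd} requires $P\ge N$.

\textbf{Setup} Let $P=N\ge2$, $f_\theta(x)=x^\top\theta$ and $\theta_0=e_1$. Draw training and test inputs independently from $\mathcal{N}(0,\mathbf{C})$, where $\mathbf{C}=\bI_N-\frac34e_1e_1^\top$, and let every label be $0$. Use the Gaussian predictive density. Then \eqref{eq:lin} holds and $\bJ$ is almost surely invertible.

\textbf{Results} Let $v_i$ be the columns of $\bV$. Since $\bal=\bJ e_1$, we have $z_i=v_i^\top e_1$ and $\sum_iz_i^2=1$. Moreover,
\[
\theta_\infty=e_1-\sum_{i\in S}z_iv_i=\sum_{i\notin S}z_iv_i,
\qquad \cR(S)=\theta_\infty^\top\mathbf{C}\theta_\infty .
\]
So NGD has risk zero, and cutting any direction with $z_i\ne0$ gives positive risk. By Remark \ref{rem:single},
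\[
d_i=z_i^2\,v_i^\top\mathbf{C}v_i-2z_i\,v_i^\top\mathbf{C}e_1=z_i^2\left(\tfrac12-\tfrac34z_i^2\right).
\]
Almost surely $(\bJ^\top\bJ)_{21}\neq0$. Then $e_1$ is not an eigenvector of $\bJ^\top\bJ$, so at least two of the $z_i$ are nonzero. One of them has $0<z_i^2\le\frac12$, hence $d_i>0$, and it is cut. For every $N\ge2$, criterion \eqref{eq:criterion} therefore gives strictly larger risk than NGD, almost surely.

\section{Insights on the Existing Proof}
We compare the two proofs at the three places where work is saved.

\textbf{Training dynamics} The proof in \cite{yu2023} needs a matrix exponential for the training predictions and a second differential equation for the test predictions. The scalar equation $\dot w_i=\kappa(w_i^\star-w_i)$ replaces both. This also avoids a slip. With $\Pi$ the orthogonal projection onto the kept columns of $\bU$, that proof replaces $e^{-\kappa t\Pi}$ by $e^{-\kappa t}\Pi$, whereas the correct value is $\bI_N-\Pi+e^{-\kappa t}\Pi$. Its intermediate formula for the training predictions is thus incorrect in general. Its final formula is unaffected, because $\bF_\varphi^\dagger\bJ^\top(\bI_N-\Pi)=\mathbf{0}$.

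\textbf{Training term} In \cite{yu2023}, $\cR_1$ emerges from three empirical terms, after two of them are reduced through the SVD and partly cancel. Here it is the value of \eqref{eq:loss} at the limit, and that formula was already needed for the dynamics.

\textbf{Discrepancy term} In \cite{yu2023}, a training moment is added and subtracted separately in the constant, linear and quadratic terms of the risk. We split $\E=\hE+(\E-\hE)$ once, before expanding. Then $\cR_2$ follows from the definitions, with no use of the form of $w^\star$.

\section{Conclusion}
We proved the analytical solution of Modified NGD and the decomposition of its generalization error, as stated by Yu, Lu and Chen, from the separated loss \eqref{eq:loss}. The same computation gives the risk at finite times and for every set of kept directions. Their cutting criterion is optimal when the discrepancy matrix is diagonal on the training directions, and it can increase the risk otherwise.

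\begin{thebibliography}{99}
\bibitem{yu2023} Y.~Yu, W.~Lu, and B.~Chen, ``Modify training directions in function space to reduce generalization error,'' arXiv:2307.13290, 2023.

\bibitem{jacot2018} A.~Jacot, F.~Gabriel, and C.~Hongler, ``Neural tangent kernel: Convergence and generalization in neural networks,'' in \emph{NeurIPS}, 2018.

\bibitem{lee2019} J.~Lee, L.~Xiao, S.~Schoenholz, Y.~Bahri, R.~Novak, J.~Sohl-Dickstein, and J.~Pennington, ``Wide neural networks of any depth evolve as linear models under gradient descent,'' in \emph{NeurIPS}, 2019.

\bibitem{amari1998} S.~Amari, ``Natural gradient works efficiently in learning,'' \emph{Neural Computation}, vol.~10, pp.~251--276, 1998.

\bibitem{zhang2019} G.~Zhang, J.~Martens, and R.~Grosse, ``Fast convergence of natural gradient descent for overparameterized neural networks,'' in \emph{NeurIPS}, 2019. arXiv:1905.10961.

\bibitem{rudner2019} T.~G.~J.~Rudner, F.~Wenzel, Y.~W.~Teh, and Y.~Gal, ``The natural neural tangent kernel: Neural network training dynamics under natural gradient descent,'' in \emph{NeurIPS Workshop on Bayesian Deep Learning}, 2019.

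\bibitem{karakida2020} R.~Karakida and K.~Osawa, ``Understanding approximate Fisher information for fast convergence of natural gradient descent in wide neural networks,'' in \emph{NeurIPS}, 2020. arXiv:2010.00879.

\bibitem{lecun1991} Y.~LeCun, I.~Kanter, and S.~A.~Solla, ``Eigenvalues of covariance matrices: Application to neural-network learning,'' \emph{Physical Review Letters}, vol.~66, pp.~2396--2399, 1991.

\bibitem{advani2017} M.~S.~Advani and A.~M.~Saxe, ``High-dimensional dynamics of generalization error in neural networks,'' arXiv:1710.03667, 2017.

\bibitem{hansen1987} P.~C.~Hansen, ``The truncated SVD as a method for regularization,'' \emph{BIT}, vol.~27, pp.~534--553, 1987.

\bibitem{gay1977} D.~Gay, ``Modifying singular values: Existence of solutions to systems of nonlinear equations having a possibly singular Jacobian matrix,'' \emph{Mathematics of Computation}, vol.~31, pp.~962--973, 1977. Corrigendum: vol.~33, pp.~432--433, 1979.
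\end{thebibliography}

\end{document}
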